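# Learning Arbitrary Tensor Representations for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Guo, Hsu and Mandal model meta-learning with side information by an order-3 tensor, which combines an input, the observed features of a task, and $k$ hidden task features. Their estimators need a low-rank tensor with orthogonal factors, in which case all tasks already lie in one low-dimensional subspace. We give a polynomial-time algorithm for arbitrary tensors, when the side information is Gaussian or Gaussian-smoothed. We assume no rank bound, incoherence or task diversity. The hidden features may depend arbitrarily on the observed ones, and the model need not be correct. From two examples per training task, the algorithm learns a task-adaptive representation of dimension $k^2\,\mathrm{polylog}(k/\epsilon)$ whose error is within $\epsilon$ of that of the best tensor. A new task with $N_2$ examples is then learned at the rate $\tilde O(k^2/N_2)$. The result extends, with a larger power of $k$, to tensors of every fixed order and to representations that are polynomial in Gaussian side information. The main tool is a regularity lemma with polynomial bounds for matrix polynomials. We also show that our number of tasks has the optimal dependence on the ambient dimensions up to a logarithm, and that dimension exactly $k$ is cryptographically hard to achieve.

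## 1 Introduction

Meta-learning uses data from many tasks to learn a new task from few examples. Its best understood model assumes that the regression vectors of all tasks lie in one low-dimensional subspace [2, 3]. Once that subspace is learned, the cost of a new task depends only on its dimension.

Often no single subspace fits every task, but each task comes with a description that indicates which subspace does. Deng, Guo, Hsu and Mandal [1] expressed this through the response model
$$R=A(X,Y,Z)+\text{noise},\qquad A\in\mathbb R^{d_1\times d_2\times k}.$$
Here $X$ is the input, $Y$ is observed side information, and $Z$ is hidden. Write $A(y)$ for the $d_1\times k$ matrix $A(\cdot,y,\cdot)$. The regression vector $w=A(Y)Z$ lies in a $k$-dimensional subspace that moves with $Y$. They asked whether such a representation can be learned efficiently and whether it helps on a new task. They left nonlinear models and higher-order tensors as open questions.

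Their answer covers tensors of small CP-rank $r$. For such a tensor, every $w$ lies in the fixed $r$-dimensional span of the first factor, so a representation that ignores $Y$ already has dimension $r$. Side information matters most outside this case. For example, $w=Y/\sqrt{d_1}$ with standard Gaussian $Y$ comes from a tensor with $k=1$ and CP-rank $d_1$. Every fixed subspace of dimension $K$ misses a fraction $1-K/d_1$ of this signal.

We study three questions. (1) Can an arbitrary tensor be exploited in polynomial time, at a cost per new task that depends on $k$ and not on the rank or the ambient dimensions? (2) Can this be done when nothing is known about the distribution of the hidden features? (3) Does the answer extend to higher orders and to nonlinear dependence on $Y$? We answer all three positively.

### 1.1 Contributions

**Arbitrary Tensors.** Let $\mathrm{OPT}$ be the approximation error of the best tensor with $k$ hidden features. We learn a representation of dimension $\tilde O(k^2)$ with error at most $\mathrm{OPT}+\epsilon$ (Theorem 1). The accuracy and the size of the hidden features enter the dimension only through logarithms. Apart from a moment bound, the law of $w$ given $Y$ is unrestricted. Training uses two examples from each of $\tilde O(d_1d_2\,\mathrm{poly}(k)/\epsilon^2)$ tasks.

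**Higher Order and Nonlinear Models.** The same theorem holds when $A(y)$ is a matrix polynomial of any fixed degree $m$. This includes tensors of order $m+2$ with $m$ observed task modes. The dimension of the learned representation remains polynomial in $k$ and $\log(1/\epsilon)$.

**Meta-Test Phase.** Least squares in the learned representation comes within a factor $1+\tilde O(k^2/N_2)$ of the error $\sigma^2+\mathrm{OPT}+\epsilon$ for order-3 tensors (Theorem 2). If the model is exact and the training tasks excite the whole tensor, the representation transfers to every new task, including those outside the training distribution (Theorem 3).

**Lower Bounds.** The linear dependence on $d_1d_2$ is necessary. Under a standard cryptographic assumption, Theorem 1 cannot hold with dimension exactly $k$. We do not know whether the exponent in $k^2$ is optimal.

### 1.2 Related Work

Tripuraneni, Jin and Jordan [2] and Du et al. [3] analyzed a fixed shared subspace. Sharper rates and efficient algorithms have since been obtained by Niu et al. [4], Ding, Du and Fang [5], and Cai, Chakraborty and Kpotufe [6]. The tensor model is a shared-subspace model in the lifted input $X\otimes Y$. However, this input has covariance $I\otimes Y_tY_t^{\mathsf T}$ in task $t$, which is singular and changes with the task. Results that need well-conditioned or comparable task covariances therefore do not apply.

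Besides [1], the closest work is that of Denevi, Pontil and Ciliberto [7]. They learn a conditional representation parametrized by a general tensor, using a convex method. They need no Gaussian assumption, but their bounds decay as $N_2^{-1/2}$ and grow polynomially with the norm of the comparator. Hoff and Niu [8] study the trilinear model with Gaussian $Z$ independent of $Y$. In that case $\mathbb E[ww^{\mathsf T}\mid Y]$ is a quadratic polynomial and can be fitted by regression. This fails when $Z$ depends on $Y$. One can instead eliminate $Z$ through minors, in the style of generalized PCA [9], but the resulting equations have degree $k$ in $Y$. We know of no earlier polynomial-time algorithm with a dimension-free $1/N_2$ rate for arbitrary tensors and arbitrary hidden features.

Our regularity lemma follows an idea of Green and Tao [10], developed for Gaussian polynomials by Kane [11, 12], De and Servedio [13], and Jones [14]. The idea is to split off products of lower-degree polynomials until the remainder behaves like a random polynomial. Thresholds that vary between classes of polynomials appear in [11]. These works decompose scalar polynomials, and the size bound in [12] is of Ackermann type. Our lemma concerns column spaces and does not improve those theorems. Polynomial bounds are possible here because the scalar factor in each product is absorbed into the hidden features and never has to be regularized.

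Our log-determinant potential is in the spirit of operator scaling [15]. The greedy step resembles that of Shalev-Shwartz, Gonen and Shamir [16]. Estimating second moments from independent examples of the same task follows Kong et al. [17].

## 2 Preliminaries

**Response model.** A task is a pair $(Y,w)\in\mathbb R^{d_2}\times\mathbb R^{d_1}$ drawn from an unknown distribution $Q$. Only $Y$ is observed. An example from the task is $(X,R)$, where $R=\langle w,X\rangle+\xi$. Fix a degree $m\ge1$. The order-3 model is the case $m=1$. We assume the following.

- **(A1)** $X\sim \mathrm N(0,I_{d_1})$ and $\xi\sim \mathrm N(0,\sigma^2)$ are independent of each other, of the task, and across examples.
- **(A2)** $\mathbb E|w|^8\le1$. This fixes the scale.
- **(A3)** If $m=1$, then $Y=\bar Y+G$, where $G\sim\mathrm N(0,I_{d_2})$ is independent of $\bar Y$. For some $\kappa\geq 1$, we have $\|\langle u,Y\rangle\|_{L^q}\le\sqrt{\kappa q}$ for all unit $u$ and all $q\ge2$. If $m\ge2$, then $Y=G$ and $\kappa=1$.

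Known covariances reduce to the identity by a change of variables. For $m=1$, (A3) also covers clustered side information, and any centered Gaussian whose covariance has been estimated within a constant factor. The vector $w$ may depend on both $\bar Y$ and $G$.

**Training data.** We draw $T$ independent tasks. For each, we see $Y$ and two examples.

**Meta-test data.** We see $Y_0$ and $N_2$ examples from a new task $(Y_0,w_0)$. An estimate $\hat w$ has mean squared prediction error $\mathrm{MSE}=\sigma^2+\mathbb E|\hat w-w_0|^2$.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm. For a vector- or matrix-valued polynomial $F$, let $\|F\|^2=\mathbb E|F(G)|^2$. Let $\mathcal P_j$ be the Hilbert space of $\mathbb R^{d_1}$-valued polynomials of degree at most $j$, with this norm. Let $h_j(y)$ list the orthonormal Hermite polynomials of degree at most $j$. We identify an element of $\mathcal P_j$ with its Hermite coefficients. The length of $h_m$ is $p=\binom{d_2+m}{m}$.

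The letter $C$ denotes constants that depend only on $m$. Running times count real arithmetic operations, with exact eigendecompositions.

**Benchmark.** Given $k\geq1$ and $\Lambda\ge1$, define
$$\mathrm{OPT}=\inf_{A,Z}\ \mathbb E\,|w-A(Y)Z|^2 .$$
The infimum is over $d_1\times k$ matrix polynomials $A$ of degree at most $m$ with $\|A\|\le1$, and over random vectors $Z$ with $\|Z\|_{L^4}\le\Lambda$. The vector $Z$ may depend on the task in any way. If the tensor model holds with these normalizations, then $\mathrm{OPT}=0$.

**Frames.** A *frame* is a tuple $B=(B_0,\dots,B_m)$ in which $B_j$ is a matrix whose columns lie in $\mathcal P_j$ and have norm at most one. We call $j$ the *level* of these columns. The *width* of $B$ is its total number of columns. Let $B(y)$ be the matrix of all columns evaluated at $y$, and let $V_B(y)$ be its range. This is the representation assigned to a task with side information $y$. Its loss is
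$$\ell(B)=\mathbb E\,\mathrm{dist}(w,V_B(Y))^2 .$$
We write $P_B(y)$ for the orthogonal projector onto $V_B(y)$, and $P_B^\perp=I-P_B$.

## 3 Estimation

Given an accuracy $\epsilon\in(0,1)$, set
$$L=C_*\log(2k\kappa\Lambda/\epsilon),\qquad \tau=e^{-L}.$$
The constant $C_*$ depends only on $m$. It is chosen last, and the constants $C$ do not depend on it.

**Theorem 1.** *Assume (A1)–(A3), and let $\delta\in(0,1)$. Algorithm 1 uses at most*
$$T=d_1p\cdot\frac{(1+\sigma^2)^2(k\kappa L)^C}{\epsilon^2}\,\log\frac{d_1p}{\delta}$$
*tasks and runs in time polynomial in $T$. With probability at least $1-\delta$, it returns a frame $B$ with*
$$\ell(B)\le \mathrm{OPT}+\epsilon .$$
*The width of $B$ is at most $K$, where $K=C\kappa^2k^2L^9$ if $m=1$, and $K=(kL)^C$ if $m\ge2$.*

### 3.1 Greedy Estimation with Regularization

A natural method repeatedly adds the polynomial column that is most correlated with the current residual. The obstacle is cancellation. For example, take $d_2=k$ and $A(y)z=y\wedge z+\eta A'(y)z$, with $\eta$ tiny. If $Z=Y/\eta$, the large term vanishes and $w=A'(Y)Y$. The task is then represented only through huge coefficients, and the usual analysis of greedy methods loses a polynomial factor in their size. Similar cancellations can occur between the unknown tensor and the columns already learned.

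We remove these cancellations by adding columns of lower degree. Two definitions make this precise.

- A frame $B$ is *stable* if, with probability at least $1-2\tau$, we have $|B(Y)\zeta|\ge|\zeta|/2$ for all $\zeta$.
- Let $\mathcal M_j(B)\subseteq\mathcal P_j$ be the span of the products $gb$, where $b$ is a column of level $i\le j$ and $g$ is a scalar polynomial of degree at most $j-i$. The frame $B$ *covers* a set of columns if each is within distance $\sqrt\tau$ of $\mathcal M_m(B)$.

Every $f\in\mathcal M_m(B)$ satisfies $f(y)\in V_B(y)$ for all $y$. Stability holds for all coefficient vectors at once, which is why the dependence of $Z$ on $Y$ will not matter.

Within a round, the algorithm keeps a stable frame $B$ fixed and collects new columns in a matrix $W$. With $\alpha=\sqrt\tau$, define
$$\Psi(y)=\alpha\big(\alpha I+P_B^\perp W W^{\mathsf T}P_B^\perp\big)^{-1}P_B^\perp,$$
where all matrices are evaluated at $y$. By the ridge regression formula,
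$$w^{\mathsf T}\Psi(Y)w=\min_{\theta,\zeta}\ |w-B(Y)\theta-W(Y)\zeta|^2+\alpha|\zeta|^2, \tag{1}$$
and $v=\Psi(Y)w$ is the residual at the minimizer. Let
$$\Gamma_j=\mathbb E\big[(v\otimes h_j(Y))(v\otimes h_j(Y))^{\mathsf T}\big].$$
Thus $\langle b,\Gamma_jb\rangle=\mathbb E\langle b(Y),v\rangle^2$ for $b\in\mathcal P_j$.

> **Algorithm 1: Greedy Estimation with Regularization**
>
> Set $S=\lceil\log_2(4/\epsilon)\rceil$, $H=2^{11}(m+1)\kappa L^m$ and $\epsilon_0=\epsilon/(2^{11}(m+1))$. The numbers $D_j$ and the procedure Regularize come from Lemma 1. Start with the empty frame $B$, and repeat the following $S$ times.
>
> 1. Let $W$ be empty. A column of level $j$ costs $1/D_j$. While the total cost of $W$ is less than $H$:
>    - From fresh tasks, estimate each $\Gamma_j$ to operator-norm error $\epsilon_0/D_j$, as in Appendix A.3. Let $\hat\lambda_j$ and $b_j$ be the top eigenvalue and a top unit eigenvector of the estimate.
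>    - For the $j$ that maximizes $D_j\hat\lambda_j$, append $b_j$ to $W$ at level $j$.
> 2. Set $B\leftarrow\mathrm{Regularize}(B\cup W)$.
>
> **Output:** $B$.

**Regularization Details and Guarantees.** The next lemma is the core of the paper.

**Lemma 1 (Regularity).** *There are numbers $1\le D_j\le(k\kappa L)^C$ and a deterministic polynomial-time procedure Regularize such that the following hold, whichever unit columns are appended in step 1.*

1. *All the frames $B$ and $B\cup W$ have width at most $K$.*
2. *$\mathrm{Regularize}(B\cup W)$ is stable and covers $B\cup W$.*
3. *Let $B$ be the frame at the start of any round, and let $A$ have $k$ columns in $\mathcal P_m$ with $\|A\|\le1$. Then some stable frame $B'$ covers both $B$ and $A$. Moreover, there is a frame $J$ of the same shape as $B'$, with $\|J_j\|^2\le D_j$ for each $j$, such that the columns of $B'(y)-J(y)$ lie in $V_B(y)$ for all $y$.*

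For order-3 tensors, Regularize looks for a fixed direction in $\mathbb R^{d_1}$ on which the linear columns put too much weight. It adds this direction as a constant column and projects it out of the linear ones. Each such step shrinks a determinant, so there are few steps. When no such direction remains, $B(Y)$ is well conditioned with high probability. In higher degree, the removed directions are polynomials of lower degree, which are regularized in turn.

Part 3 says that, modulo what has been learned, any competing tensor is described by a small dictionary $J$, with coefficients no larger than a constant times the residual. The algorithm never sees $J$. Its existence shows that some column is well correlated with the residual, so that each round halves the gap to $\mathrm{OPT}$. The number of rounds is therefore logarithmic in $1/\epsilon$. Appendix A derives Theorem 1 from the lemma, and Appendices B and C prove the lemma.

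### 3.2 Meta-Test

On the new task, let $\hat w$ be the least squares estimate in $V_B(Y_0)$.

**Theorem 2.** *Suppose that $B$ satisfies the conclusion of Theorem 1 and $N_2\ge2K+2$. For every fixed task $(Y_0,w_0)$,*
$$\mathrm{MSE}\le\Big(1+\frac{2K}{N_2}\Big)\Big(\sigma^2+\mathrm{dist}(w_0,V_B(Y_0))^2\Big).$$
*For a task drawn from $Q$, it follows that $\mathrm{MSE}\le(1+2K/N_2)(\sigma^2+\mathrm{OPT}+\epsilon)$.*

In the order-3 model with Gaussian side information, the excess error is at most $\tilde O(\sigma^2k^2/N_2)+2\epsilon$. The corresponding term in [1] is $O(r^2/N_2)$ for orthogonal tensors of CP-rank $r$, which necessarily have $r\le k$. Our bound covers all tensors, whose rank can be far larger than $k$. Without noise, $k^2\,\mathrm{polylog}(k\Lambda/\epsilon)$ examples suffice for error $2\epsilon$.

The target task in [1] is fixed and need not resemble the training tasks. To handle this case, the training distribution must identify the tensor.

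**Theorem 3.** *Let $Y$ be standard Gaussian. Suppose that $w=A(Y)Z$, where $A$ has degree at most $m$ and at most $k$ columns, $\|A\|\le1$, and $0<\mu:=\|Z\|_{L^4}\le\Lambda$. Assume that*
$$\mathbb E\big[(h_m(Y)\otimes Z)(h_m(Y)\otimes Z)^{\mathsf T}\big]\succeq\frac{\mu^2}{k}I. \tag{2}$$
*Then, on the success event of Theorem 1, simultaneously for all $y_0$ and $z_0$,*
$$\mathrm{dist}\big(A(y_0)z_0,V_B(y_0)\big)^2\le 4k\epsilon\,|h_m(y_0)|^2\,|z_0|^2/\mu^2 .$$

If $Z\sim\mathrm N(0,I_{d_3})$ is independent of $Y$, then (2) holds with $k=d_3+1$. Weaker excitation is handled by running the algorithm with a larger $k$. If the matrix in (2) is singular, then $A$ cannot be identified even when $Z$ is observed. Both theorems are proved in Appendix D.

## 4 Lower Bounds

The factor $d_1p$ in Theorem 1 is necessary, even for $k=1$ and unlimited computation.

**Proposition 1.** *Let $Y$ be standard Gaussian and $w=Mh_m(Y)$, where $M\in\mathbb R^{d_1\times p}$ is drawn once with independent $\mathrm N(0,1/(d_1p))$ entries. Suppose that an algorithm sees $N$ examples in total and outputs subspaces $V(y)$ of dimension at most $K$. Its expected loss is at least $1-K/d_1-N/(d_1p)$.*

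Since $|M|$ concentrates at one, these instances satisfy (A2) with high probability after rescaling by a constant.

Some increase of the width beyond $k$ is also necessary for efficient algorithms.

**Proposition 2.** *Assume that there are pseudorandom functions computed by Boolean formulas of polynomial size. Let $m=1$ and let $Y$ be standard Gaussian. No algorithm running in time $\mathrm{poly}(d_1,d_2,1/\epsilon,\log\Lambda)$ can, for every $Q$ and with probability $2/3$, output efficiently computable subspaces $V(y)$ of dimension at most $k$ with loss at most $\mathrm{OPT}+\epsilon$.*

The assumption follows from decisional Diffie–Hellman [20]. The proofs are in Appendix E.

## 5 Conclusion and Open Questions

With Gaussian side information, a tensor representation of any fixed order can be exploited in polynomial time. The tensor needs no structure, and the hidden features need only a moment bound. The cost of a new task is polynomial in the number of hidden features and independent of the ambient dimensions.

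The main open question is whether width $\tilde O(k)$ can be achieved efficiently for order-3 tensors. We have not optimized the logarithmic factors or the exponents for $m\ge2$, and the latter grow rapidly with $m$. It would also be interesting to allow smoothed side information in higher degree, and input covariances that vary between tasks.

## References

[1] S. Deng, Y. Guo, D. Hsu, D. Mandal. Learning tensor representations for meta-learning. arXiv:2201.07348, 2022.

[2] N. Tripuraneni, C. Jin, M. I. Jordan. Provable meta-learning of linear representations. ICML, 2021.

[3] S. Du, W. Hu, S. Kakade, J. Lee, Q. Lei. Few-shot learning via learning the representation, provably. ICLR, 2021.

[4] X. Niu, L. Su, J. Xu, P. Yang. Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

[5] S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.

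[6] T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713.

[7] G. Denevi, M. Pontil, C. Ciliberto. Conditional meta-learning of linear representations. arXiv:2103.16277.

[8] P. Hoff, X. Niu. A covariance regression model. Statistica Sinica, 2012.

[9] R. Vidal, Y. Ma, S. Sastry. Generalized principal component analysis. IEEE TPAMI, 2005.

[10] B. Green, T. Tao. The distribution of polynomials over finite fields, with applications to the Gowers norms. Contributions to Discrete Mathematics, 2009.

[11] D. Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS, 2011.

[12] D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.

[13] A. De, R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. arXiv:1311.7178.

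[14] C. Jones. Regularity lemma for Gaussian polynomials. arXiv:2610.16180.

[15] L. Gurvits. Classical complexity and quantum entanglement. JCSS, 2004.

[16] S. Shalev-Shwartz, A. Gonen, O. Shamir. Large-scale convex minimization with a low-rank constraint. ICML, 2011.

[17] W. Kong, R. Somani, Z. Song, S. Kakade, S. Oh. Meta-learning for mixed linear regression. ICML, 2020.

[18] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. Annals of Statistics, 2018.

[19] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

[20] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. JACM, 2004.

[21] L. Valiant. Completeness classes in algebra. STOC, 1979.

[22] M. Kearns, L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. JACM, 1994.

## Appendix A. Proof of Theorem 1

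Let $F$ be a polynomial of degree at most $j$, and let $q\ge2$. Gaussian hypercontractivity [19], followed by Markov's inequality with $q=L$, gives
$$\|F(G)\|_{L^q}\le(q-1)^{j/2}\|F\|,\qquad \mathbb P\big(|F(G)|>eL^{j/2}\|F\|\big)\le\tau. \tag{3}$$
The vector- and matrix-valued cases follow from the scalar case by Minkowski's inequality. In the same way, (A3) gives
$$\|F(Y)\|_{L^q}\le\sqrt{2\kappa}\,q^{m/2}\|F\|\qquad\text{if }\deg F\le m. \tag{4}$$

We write $\mathrm{negl}$ for any quantity bounded by $C(k\kappa\Lambda L/\epsilon)^C\tau^{1/C}$. When $C_*$ is large enough, each such quantity below is smaller than any required constant multiple of $\epsilon$.

Let $\ell^*=\mathrm{OPT}+\epsilon/4$. Fix a round with starting frame $B$, and let $\Delta=\ell(B)-\ell^*$. Let $\ell_W$ be the expectation of (1). It equals $\ell(B)$ when $W$ is empty and does not increase as $W$ grows. We will use
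$$v\perp V_B(Y),\qquad |v|\le|w|,\qquad \mathbb E|v|^2\le\ell_W=\mathbb E\langle v,w\rangle .$$

### A.1 A correlated column exists

**Lemma 2.** *If $\Delta>0$ and $\ell_W-\ell^*\ge\Delta/2$, then $\sum_jD_j\|\Gamma_j\|_{\rm op}\ge\Delta/64$.*

*Proof.* Choose an admissible pair $(A,Z)$ with $\mathbb E|w-A(Y)Z|^2\le\mathrm{OPT}+\epsilon/8$. Take $B'$ and $J$ from Lemma 1. Let $\mathcal G$ be the event that the stability inequality holds for both $B(Y)$ and $B'(Y)$. Then $\mathbb P(\mathcal G^c)\le4\tau$.

Let $v_0=P_B^\perp(Y)w$. On $\mathcal G$, write $v_0=B'(Y)\zeta+v'$ with $v'\perp V_{B'}(Y)$. Off $\mathcal G$, set $\zeta=0$ and $v'=v_0$. Put $\ell'=\mathbb E|v'|^2$. Stability and Pythagoras' theorem give
$$\mathbb E|\zeta|^2\le4(\ell(B)-\ell'). \tag{5}$$

We first show that $\ell'\le\ell^*$. On $\mathcal G$ we have $v_0=w-B(Y)\theta$ with $|\theta|\le2|w|$. Since $B'$ covers $A$ and $B$, there is a matrix polynomial $\Xi$ with $\|\Xi\|^2\le(K+k)\tau$ such that the columns of $[A,B]-\Xi$ lie in $\mathcal M_m(B')$. Hence, on $\mathcal G$,
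$$|v'|=\mathrm{dist}(v_0,V_{B'}(Y))\le|w-A(Y)Z|+|\Xi(Y)|\,(|Z|+2|w|).$$
By (4) and Hölder's inequality, the last term has $L^2$ norm $\mathrm{negl}$. So does $|w|\mathbf 1_{\mathcal G^c}$. Since $\mathrm{OPT}\le1$, we get $\ell'\le\mathrm{OPT}+\epsilon/8+\mathrm{negl}\le\ell^*$.

By the property of $J$, the vector $w-v'-J(Y)\zeta$ always lies in $V_B(Y)$. It is therefore orthogonal to $v$, and
$$\ell_W=\mathbb E\langle v,v'\rangle+\mathbb E\langle J(Y)^{\mathsf T}v,\zeta\rangle\le\frac{\ell_W+\ell'}2+\big(\mathbb E|J(Y)^{\mathsf T}v|^2\ \mathbb E|\zeta|^2\big)^{1/2}.$$
Let $x=\ell(B)-\ell'$. The hypothesis and $\ell'\le\ell^*$ imply $x\ge\Delta$ and $\ell_W-\ell'\ge x/2$. Using (5), we obtain $(x/4)^2\le4x\,\mathbb E|J(Y)^{\mathsf T}v|^2$. Therefore
$$\frac\Delta{64}\le\mathbb E|J(Y)^{\mathsf T}v|^2\le\sum_j\|J_j\|^2\|\Gamma_j\|_{\rm op}\le\sum_jD_j\|\Gamma_j\|_{\rm op}.\qquad\square$$

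### A.2 Each round halves the gap

Assume for now that all estimates in step 1 have the stated accuracy. Suppose a unit column $b$ is appended. Optimizing only its coefficient lowers (1) by $\langle b(Y),v\rangle^2/(|b(Y)|^2+\alpha)$. By (4) with $q=L$, the denominator is at most $\beta:=16\kappa L^m$, except with probability $\tau$. Hölder's inequality then shows that $\ell_W$ falls by at least
$$\big(\mathbb E\langle b(Y),v\rangle^2-\mathrm{negl}\big)/\beta .$$

Suppose that $\Delta\ge\epsilon/4$ and $\ell_W-\ell^*\ge\Delta/2$. By Lemma 2, the chosen column $b$ and its level $j$ satisfy
$$D_j\,\mathbb E\langle b(Y),v\rangle^2\ge\frac{\Delta}{64(m+1)}-2\epsilon_0 .$$
Since $4\epsilon_0\le\Delta/(128(m+1))$, the step lowers $\ell_W$ by at least
$$\frac{\Delta}{128(m+1)\beta D_j}=\frac{\Delta}{HD_j}.$$
The costs $1/D_j$ add up to at least $H$, so the gap cannot stay above $\Delta/2$ throughout the loop. For every value of $\Delta$, the loop thus ends with $\ell_W-\ell^*\le\max(\Delta/2,\epsilon/4)$.

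Now let $B^+=\mathrm{Regularize}(B\cup W)$. The minimizer in (1) has $|\zeta|\le\tau^{-1/4}|w|$. When the stability inequality holds for $B(Y)$, it also has $|\theta|\le2(|w|+|W(Y)||\zeta|)$. Since $B^+$ covers $B\cup W$,
$$\mathrm{dist}(w,V_{B^+}(Y))\le|v|+|\Xi(Y)|\,(|\theta|+|\zeta|)$$
for some $\Xi$ of degree at most $m$ with $\|\Xi\|^2\le K\tau$. On the stability event, the last term has $L^2$ norm at most $C\kappa K\tau^{1/4}$, by (4) and (A2). Off this event, we bound the distance by $|w|$. Hence $\ell(B^+)\le\ell_W+\mathrm{negl}$.

The gaps at the starts of successive rounds therefore satisfy
$$\Delta_0\le1,\qquad\Delta_{s+1}\le\max(\Delta_s/2,\epsilon/4)+\epsilon/4 .$$
By induction, $\Delta_s\le2^{-s}+\epsilon/2$. After $S$ rounds, $\ell(B)\le\mathrm{OPT}+\epsilon$.

### A.3 Estimation from two examples per task

We use Minsker's estimator [18]. Let $M_1,\dots,M_n$ be i.i.d. symmetric $d\times d$ matrices with $\|\mathbb EM_1^2\|_{\rm op}\le\nu$. Put $t=\sqrt{2\nu\log(2d/\delta')/n}$ and $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$. With probability at least $1-\delta'$, the matrix $\frac{\nu}{nt}\sum_i\psi(tM_i/\nu)$ is within $t$ of $\mathbb EM_1$ in operator norm.

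Given a fresh task with examples $(X,R)$ and $(X',R')$, form
$$u=(R\,\Psi(Y)X)\otimes h_j(Y),\qquad u'=(R'\,\Psi(Y)X')\otimes h_j(Y),\qquad M=\tfrac12(uu'^{\mathsf T}+u'u^{\mathsf T}).$$
Given the task, $u$ and $u'$ are independent with mean $v\otimes h_j(Y)$. Thus $\mathbb EM=\Gamma_j$. We also have
$$M^2\preceq\tfrac12\big(|u'|^2uu^{\mathsf T}+|u|^2u'u'^{\mathsf T}\big),\qquad \|\Psi\|_{\rm op}\le1,\qquad\mathbb E[R^2XX^{\mathsf T}\mid Y,w]\preceq3(|w|^2+\sigma^2)I .$$
By (A2), (4) and Hölder's inequality,
$$\|\mathbb EM^2\|_{\rm op}\le9d_1\sup_{\|b\|=1}\mathbb E\big[(|w|^2+\sigma^2)^2|h_j(Y)|^2|b(Y)|^2\big]\le C\kappa^2(1+\sigma^2)^2d_1p .$$

The algorithm makes at most $(k\kappa L)^C$ estimates, each to an accuracy no finer than $\epsilon/(k\kappa L)^C$. Apply Minsker's bound conditionally on the earlier batches and take a union bound. This gives the stated $T$. The width bound is part 1 of Lemma 1, and all computations are linear algebra in dimension polynomial in $T$. $\square$

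## Appendix B. Proof of Lemma 1 for Order-3 Tensors

### B.1 A potential function

View a finite family $M$ of vectors in a Euclidean space as the matrix with these columns. Its *principal basis* $\bar M$ consists of the left singular vectors whose singular value is at least $\tau$. Every member of $M$ is within $\tau$ of the span of $\bar M$. Define
$$\Phi(M)=\log\det(I+\tau^{-2}M^*M)\ge0,\qquad L_0=\log(1+\tau^{-2})\le3L .$$

**Lemma 3.** *(a) Appending a vector of norm at most one increases $\Phi$ by an amount in $[0,L_0]$.*

*(b) If $0\preceq\Theta\preceq I$, then $\Phi((I-\Theta)M)\le\Phi(M)-\frac12\sum_l\langle\bar M_l,\Theta\bar M_l\rangle$.*

*Proof.* For (a), write $\Phi=\log\det(I+\tau^{-2}MM^*)$. A rank-one update by a vector of norm at most one multiplies the determinant by a number in $[1,1+\tau^{-2}]$.

For (b), use $(I-\Theta)^2\preceq I-\Theta$ and the concavity of $\log\det$. The decrease is at least
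$$\mathrm{Tr}\big[(\tau^2I+M^*M)^{-1}M^*\Theta M\big]=\sum_i\frac{s_i^2}{\tau^2+s_i^2}\langle u_i,\Theta u_i\rangle,$$
where $s_i$ and $u_i$ are the singular values and left singular vectors of $M$. Keep only the terms with $s_i\ge\tau$. $\square$

### B.2 The procedure

In the rest of this appendix, $m=1$. Set
$$D_1=6k,\qquad\bar n=2SHD_1+k,\qquad\rho'=256\,\bar nL^2,\qquad\rho=4\rho'L_0,\qquad D_0=2\rho k .$$

Given a frame, let $U\subseteq\mathbb R^{d_1}$ be spanned by its level-0 columns and the constant terms of its level-1 columns. Identify the linear parts of the level-1 columns with $d_1\times d_2$ matrices. Project their ranges onto $U^\perp$ to obtain a family $M=(M_1,\dots,M_n)$. Then repeat:

1. Compute the principal basis $\bar M$ and the $d_1\times d_1$ matrix $\Sigma=\sum_l\bar M_l\bar M_l^{\mathsf T}$. If $\|\Sigma\|_{\rm op}\le1/\rho$, stop.
2. Otherwise, take a top unit eigenvector $u$ of $\Sigma$. It lies in $U^\perp$. Add $u$ to $U$ and replace each $M_l$ by $(I-uu^{\mathsf T})M_l$.

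Regularize returns an orthonormal basis of $U$ as $B_0$, and the maps $y\mapsto\bar M_ly$ as $B_1$.

**Width.** The potential starts at most at $nL_0$. By Lemma 3(b), each step lowers it by at least $1/(2\rho)$. So there are at most $2\rho nL_0$ steps.

A round of Algorithm 1 appends at most $2HD_j$ columns of level $j$, and Regularize never increases the number of level-1 columns. Hence this number is always at most $\bar n-k$. The number of level-0 columns is at most $S(2HD_0+\bar n+2\rho\bar nL_0)$. Since $S\le L$, $\bar n\le C\kappa kL^2$ and $\rho\le C\kappa kL^5$, the width is at most $C\kappa^2k^2L^9$.

**Covering.** Each input column is the sum of an affine map into the final $U$ and, at level 1, a final map $y\mapsto M_ly$. The first summand lies in $\mathcal M_1(B)$. The second is within $\tau$ of the span of $B_1$.

**Stability.** We use only that $B_1$ has at most $\bar n$ columns and that $\|\Sigma\|_{\rm op}\le1/\rho'$. The columns of $B_1(y)$ are orthogonal to $U$ for every $y$, so it suffices to treat $B_1$. Since $\mathrm{Var}(G^{\mathsf T}NG)\le2|N|^2$ for every square matrix $N$,
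$$\mathbb E|B_1(G)^{\mathsf T}B_1(G)-I|^2\le2\sum_{l,l'}|\bar M_l^{\mathsf T}\bar M_{l'}|^2=2\,\mathrm{Tr}\,\Sigma^2\le2\bar n/\rho' .$$
Condition on $\bar Y$, and let $P_0$ project onto the range of $B_1(\bar Y)$. Then
$$\mathbb E\big[|P_0B_1(G)|^2\mid\bar Y\big]=\mathrm{Tr}(P_0\Sigma)\le\bar n/\rho' .$$
By (3), with probability at least $1-2\tau$, both $|B_1(G)^{\mathsf T}B_1(G)-I|$ and $|P_0B_1(G)|$ are at most $1/4$. In that case, for all $\zeta$,
$$|B_1(Y)\zeta|\ge|(I-P_0)B_1(G)\zeta|\ge\big(\sqrt{3/4}-1/4\big)|\zeta|\ge|\zeta|/2 .$$
This proves parts 1 and 2.

### B.3 Adjoining the unknown tensor

Let $B$ be given by $U$ and $\bar M_1,\dots,\bar M_n$, with $\|\Sigma\|_{\rm op}\le1/\rho$. The empty frame is allowed. Run the same procedure on $B\cup A$, with $\rho'$ in place of $\rho$, and call the result $B'$. It has $n'\le n+k\le\bar n$ columns of level 1. By Appendix B.2, it is stable and covers $B$ and $A$.

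We claim that this run changes the old columns very little. Suppose that it takes $t$ steps. Its final constant space is an orthogonal sum $U\oplus U'$, with $\dim U'\le t+k$. The old columns have become $(I-P_{U'})\bar M_l$. Their Gram matrix has eigenvalues $1-x_1,\dots,1-x_n$, where
$$x_i\in[0,1],\qquad\sum_ix_i=\mathrm{Tr}(P_{U'}\Sigma)\le(t+k)/\rho .$$
By concavity, $\log(1+\tau^{-2}(1-x))\ge(1-x)L_0$ for $x\in[0,1]$. Together with Lemma 3(a), this shows that the final potential is at least $(n-(t+k)/\rho)L_0$. The initial potential is at most $(n+k)L_0$. Therefore
$$\frac t{2\rho'}\le\Big(k+\frac{t+k}\rho\Big)L_0 .$$
Since $\rho=4\rho'L_0$, this gives $t\le\rho k+k$. Hence $\dim U'\le2\rho k=D_0$ and $\mathrm{Tr}(P_{U'}\Sigma)\le2k$.

Take $B'_0$ to be $B_0$ followed by an orthonormal basis of $U'$. Obtain $J_0$ from it by replacing the columns of $B_0$ with zeros. Then $\|J_0\|^2\le D_0$.

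Let $J_1$ consist of the components of the columns of $B'_1$ orthogonal to the span of $B_1$ in $\mathcal P_1$. Both $B_1$ and $B_1'$ are orthonormal, so
$$\|J_1\|^2=n'-n+\sum_{l\le n}\mathrm{dist}(\bar M_l,\mathrm{span}\,B_1')^2\le k+\sum_{l\le n}\big(|P_{U'}\bar M_l|+\tau\big)^2\le5k+2n\tau^2\le D_1 .$$
Each column of $B'-J$ is a linear combination of columns of $B$. This proves part 3. $\square$

## Appendix C. Proof of Lemma 1 in Higher Degree

Here $Y=G$ and $\kappa=1$. Let $\Pi_s$ be the entrywise orthogonal projection onto polynomials of degree at most $s$, with $\Pi_s=0$ for $s<0$. Products such as $M^{\mathsf T}f$ are taken pointwise in $y$.

A matrix $M$ with columns in $\mathcal P_j$ is *$\rho$-regular at level $j$* if
$$\|\Pi_{j-i}(M^{\mathsf T}c)\|^2\le\|c\|^2/\rho\qquad\text{for all }0\le i<j\text{ and }c\in\mathcal P_i .$$
At level 0, this holds for every $\rho$.

### C.1 Products with a regular matrix

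**Lemma 4.** *Let $j,n\le m$. If $M$ is $\rho$-regular at level $j$ and $f\in\mathcal P_n$, then*
$$\|(I-\Pi_{n-j})(M^{\mathsf T}f)\|^2\le C\|f\|^2/\rho .$$

*Proof.* Write $M=\sum_{a\le j}M^{(a)}$ in Hermite components. The coefficient tensor of $M^{(a)}$ has a row index, a column index, and $a$ symmetric indices in $[d_2]$. For $0\le t\le a$, flatten it into a matrix $T_{a,t}$. Put the row index and $a-t$ symmetric indices on one side, and the column index and the other $t$ on the other.

Let $f'$ and $g$ be vector polynomials of pure Hermite degrees $n'$ and $s$. By the product formula for Hermite polynomials [19], $\mathbb E[f'^{\mathsf T}M^{(a)}g]$ vanishes unless $n'=a+s-2t$ for an integer $0\le t\le\min(a,s)$. In that case it equals
$$c_{a,s,t}\,\mathrm{Tr}(\mathbf f^{\mathsf T}T_{a,t}\,\mathbf g).$$
Here $c_{a,s,t}>0$ depends only on its subscripts, and $\mathbf f,\mathbf g$ are the coefficient tensors of $f',g$, flattened so that $s-t$ symmetric indices label their columns. Consequently,
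$$|\mathbb E[f'^{\mathsf T}M^{(a)}g]|\le C\|T_{a,t}\|_{\rm op}\|f'\|\|g\|. \tag{6}$$
When $s=t$, the matrices $\mathbf f$ and $\mathbf g$ are vectors. The top singular vectors of $T_{a,t}$ can be taken symmetric in the indices from $[d_2]$. So there are unit $f'$ and $g$, of pure degrees $a-t$ and $t$, for which the expectation is at least $\|T_{a,t}\|_{\rm op}/C$.

We show by induction on $a$ that $\|T_{a,t}\|_{\rm op}\le C/\sqrt\rho$ whenever $(a,t)\ne(j,0)$. Take the unit $f'$ and $g$ just described, and put $i=a-t$. Then $i<j$ and $t\le j-i$, so regularity gives $|\mathbb E[f'^{\mathsf T}Mg]|\le1/\sqrt\rho$. Components of $M$ of degree above $a$ contribute zero, because $f'g^{\mathsf T}$ has degree at most $a$. Components of degree below $a$ contribute at most $C/\sqrt\rho$, by (6) and the induction hypothesis. This proves the claim.

Finally, test $M^{\mathsf T}f$ against any $g$ of pure degree $s$ with $n-j<s\le2m$. The excluded pair $(j,0)$ would require a component of $f$ of degree $j+s>n$, and there is none. Thus (6) and the claim bound all the terms, whose number depends only on $m$. $\square$

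### C.2 The procedure

Let $\gamma=1/(C_1L^{2m})$, where $C_1\geq1$ is a large constant depending only on $m$. We define a procedure $\mathrm{Reduce}(F;B^\circ,\rho)$. It regularizes a frame $F$ modulo a fixed frame $B^\circ$, with a parameter $\rho\ge1$.

Let $F$ have $n_i$ columns of level $i$. Put $a=2\cdot3^mL_0$ and $r_m=s_m=\max(n_m,1)$. For $i=m-1,\dots,0$, define
$$\rho_i=\rho s_{i+1}/\gamma,\qquad r_i=n_i+a\rho_is_{i+1},\qquad s_i=s_{i+1}+r_i+ar_is_{i+1}/\gamma .$$
These recursions imply
$$r_i\le n_i+\Big(\rho L\big(1+\textstyle\sum_{j>i}n_j\big)\Big)^C,\qquad s_0\le\Big(\rho L\big(1+\textstyle\sum_jn_j\big)\Big)^C. \tag{7}$$

The procedure maintains a family $M_j$ in $\mathcal P_j$ for each level $j$, with principal basis $\bar M_j$. Initially $M_j=F_j$. At the start and after every move, each $M_j$ is projected onto the orthogonal complement of $\mathcal M_j(B^\circ)$.

A *move* is specified by levels $i<j$ and a unit $c\in\mathcal P_i$. It is available in either of two cases.

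- **Type 1:** $\|\Pi_{j-i}(\bar M_j^{\mathsf T}c)\|^2>1/\rho_i$.
- **Type 2:** $c$ is a column of $\bar M_i$, and $\|\Pi_{j-i}(\bar M_j^{\mathsf T}c)\|^2>\gamma/r_i$.

The move appends $c$ to $M_i$ and replaces $M_j$ by $(I-\Theta)M_j$, where
$$\Theta f=3^{-m}\,c\,\Pi_{j-i}(c^{\mathsf T}f).$$
When no move is available, the output is the frame $\bar M=(\bar M_0,\dots,\bar M_m)$. An available move can be found by eigenvalue computations.

**Lemma 5.** *The procedure stops after at most $s_0$ moves. Its output has at most $r_i$ columns of level $i$, and:*

1. *$\bar M_j$ is orthogonal to $\mathcal M_j(B^\circ)$ and is $(\rho/\gamma)$-regular at level $j$;*
2. *$\|\bar M^{\mathsf T}\bar M-I\|^2\le C\gamma$, where $C$ does not depend on $C_1$;*
3. *each column of $F$ is within $(1+s_0)^m\tau$ of $\mathcal M_m(B^\circ\cup\bar M)$.*

*Proof.* For $c'\in\mathcal P_i$ and scalar $g$ of degree at most $j-i$, Hölder's inequality and (3) give
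$$\|gc'\|\le3^{m/2}\|g\|\|c'\|. \tag{8}$$
The operator $3^m\Theta$ is multiplication by $c$ composed with its adjoint, so (8) gives $0\preceq\Theta\preceq I$. In particular, all columns keep norm at most one. By Lemma 3(b), a move lowers $\Phi(M_j)$ by at least $\|\Pi_{j-i}(\bar M_j^{\mathsf T}c)\|^2/(2\cdot3^m)$, and the projections never raise a potential.

*Counting.* We show by downward induction that levels $i,\dots,m$ together never hold more than $s_i$ columns, and that $M_i$ always has rank at most $r_i$. Level $m$ receives no new columns, so this holds for $i=m$.

For $i<m$, Lemma 3(a) shows that the levels above $i$ receive total potential at most $L_0s_{i+1}$, including their initial potential. Every move that appends to level $i$ spends some of it. Hence there are at most $a\rho_is_{i+1}$ such moves of type 1, and at most $ar_is_{i+1}/\gamma$ of type 2. A move of type 2 appends a vector already in the span of $M_i$, and applying a linear map to $M_i$ cannot raise its rank. Both bounds follow. Each move appends a column, so there are at most $s_0$ moves.

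*Part 1.* Orthogonality holds by construction. At the end no move of type 1 is available, and $\rho_0\ge\dots\ge\rho_{m-1}\ge\rho/\gamma$. So $\bar M_j$ is $\rho_{j-1}$-regular for $j\ge1$.

*Part 2.* Consider the block $\bar M_i^{\mathsf T}\bar M_j$ with $i\le j$. If $i=j$, its image under $\Pi_{j-i}$ is the identity. If $i<j$, this image has squared norm at most $\gamma$, because no move of type 2 is available. The rest of the block is zero when $i=0$. When $i\ge1$, Lemma 4 bounds its squared norm by $Cr_j/\rho_{i-1}$. This is at most $C\gamma$, since $r_j\le s_i$.

*Part 3.* Let $\mathcal M'_j=\mathcal M_j(B^\circ\cup\bar M)$. Let $\eta_j$ be the largest distance to $\mathcal M'_j$ of a vector at the moment it enters level $j$, either as a column of $F$ or through a move. The final version of such a vector is within $\tau$ of $\mathcal M_j'$.

The entering and final versions differ by an element of $\mathcal M_j(B^\circ)$ and at most $s_0$ terms $gc$. In each term, $c$ entered some level $i<j$, the degree of $g$ is at most $j-i$, and $\|g\|\le3^{-m/2}$ by the adjoint form of (8). Since $g\,\mathcal M'_i\subseteq\mathcal M'_j$, inequality (8) places $gc$ within $\eta_i$ of $\mathcal M'_j$. Therefore $\eta_0\le\tau$ and $\eta_j\le\tau+s_0\max_{i<j}\eta_i$. It follows that $\eta_j\le(1+s_0)^j\tau$. $\square$

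### C.3 Completing the proof

Let $D$ be the value of $s_0$ when $\rho=1$ and the input consists of $k$ columns of level $m$. Then $k\le D\le(kL)^C$. Set
$$D_0=\dots=D_m=D,\qquad\mathrm{Regularize}(F)=\mathrm{Reduce}(F;\emptyset,D).$$

Let $\nu_i$ be the largest number of level-$i$ columns in any frame $B$ or $B\cup W$ of Algorithm 1. By (7),
$$\nu_i\le S\Big(2HD+\big(DL(1+\textstyle\sum_{j>i}\nu_j)\big)^C\Big).$$
Downward induction gives $\nu_i\le(kL)^C$, which is part 1 of Lemma 1. It also shows that $s_0\le(kL)^C$ in every call. The running time is therefore polynomial, and $(1+s_0)^m\tau\le\sqrt\tau$ for large $C_*$.

Thus the output $B$ covers the input. The polynomial $B^{\mathsf T}B-I$ has degree at most $2m$. By Lemma 5 and (3), with probability at least $1-\tau$,
$$|B(Y)^{\mathsf T}B(Y)-I|\le eL^m\sqrt{C\gamma}\le1/2,$$
provided that $C_1$ is large. So $B$ is stable, which proves part 2.

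For part 3, place the columns of $A$ at level $m$. Let $\bar M=\mathrm{Reduce}(A;B,1)$ and $B'=B\cup\bar M$. Then $B'$ covers $B$ and $A$, and $\bar M$ has at most $D$ columns. Obtain $J$ from $B'$ by replacing the columns of $B$ with zeros. Then $\|J_j\|^2\le D$, and each column of $B'-J$ is zero or a column of $B$.

It remains to show that $B'$ is stable. Each cross block satisfies $\Pi_{j-i}(B_i^{\mathsf T}\bar M_j)=0$. For $j\ge i$, this is the orthogonality of $\bar M_j$ to $\mathcal M_j(B)$, and for $j<i$ it holds by convention. Since $B_i$ is $(D/\gamma)$-regular, Lemma 4 gives
$$\|B_i^{\mathsf T}\bar M_j\|^2\le C\|\bar M_j\|^2\gamma/D\le C\gamma .$$
Together with part 2 of Lemma 5, applied to both $B$ and $\bar M$, this yields $\|B'^{\mathsf T}B'-I\|^2\le C\gamma$. Stability follows from (3) as before. $\square$

## Appendix D. Proofs for the Meta-Test Phase

*Proof of Theorem 2.* Let $K'\le K$ be the dimension of $V_B(Y_0)$, and let $v_0=P_B^\perp(Y_0)w_0$. The component of $X$ in $V_B(Y_0)$ is standard Gaussian in that space. It is independent of $\langle v_0,X\rangle+\xi$, which has variance $\sigma^2+|v_0|^2$. The formula for the mean of an inverse Wishart matrix gives
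$$\mathbb E|\hat w-w_0|^2=|v_0|^2+(\sigma^2+|v_0|^2)\frac{K'}{N_2-K'-1}.$$
The fraction is at most $2K/N_2$, which proves the first statement. Averaging over $Q$ proves the second. $\square$

*Proof of Theorem 3.* Here $\mathrm{OPT}=0$, so $\ell(B)\le\epsilon$. Let $A^\perp$ consist of the components of the columns of $A$ orthogonal to $\mathcal M_m(B)$. Then $P_B^\perp(y)A(y)=P_B^\perp(y)A^\perp(y)$ for all $y$. Applying (2) to each row of $A^\perp$ gives
$$\|A^\perp(Y)Z\|_{L^2}\ge\mu\|A^\perp\|/\sqrt k .$$

Each $B_i$ is $kL^2$-regular at level $i$. For $m=1$, this follows from the stopping rule in Appendix B.2. For $m\ge2$, it follows from Lemma 5. Moreover, $\Pi_{m-i}(B_i^{\mathsf T}A^\perp)=0$. Lemma 4, whose proof also applies to $m=1$, therefore gives
$$\|B^{\mathsf T}A^\perp\|\le C\|A^\perp\|/(L\sqrt k).$$

On the stability event, $|P_B(Y)x|\le2|B(Y)^{\mathsf T}x|$ for all $x$. Splitting on this event, and using (3) and Hölder's inequality,
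$$\|P_B(Y)A^\perp(Y)Z\|_{L^2}\le C\mu\|A^\perp\|\Big(\frac1{L\sqrt k}+\tau^{1/8}\Big)\le\frac{\mu\|A^\perp\|}{2\sqrt k}.$$
By the triangle inequality, $\sqrt\epsilon\ge\sqrt{\ell(B)}\ge\mu\|A^\perp\|/(2\sqrt k)$. The theorem follows because
$$\mathrm{dist}(A(y_0)z_0,V_B(y_0))\le|A^\perp(y_0)z_0|\le\|A^\perp\|\,|h_m(y_0)|\,|z_0|.\qquad\square$$

## Appendix E. Proofs of the Lower Bounds

*Proof of Proposition 1.* Give the algorithm the noiseless responses, which are $N$ known linear functionals of $M$. Condition on the data and on the algorithm's randomness. Then $\mathrm{vec}(M)$ is Gaussian with covariance $(I-P)/(d_1p)$, for a projector $P$ of rank at most $N$.

The loss equals $\mathrm{vec}(M)^{\mathsf T}\Omega\,\mathrm{vec}(M)$, where
$$\Omega=\mathbb E_Y\big[P^\perp_{V(Y)}\otimes h_m(Y)h_m(Y)^{\mathsf T}\big].$$
We have $0\preceq\Omega\preceq I$ and $\mathrm{Tr}\,\Omega\ge(d_1-K)p$. The expected loss is therefore at least
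$$\frac{\mathrm{Tr}(\Omega(I-P))}{d_1p}\ge\frac{(d_1-K)p-N}{d_1p}.\qquad\square$$

*Proof of Proposition 2.* We follow the usual route from cryptography to hardness of prediction [22]. Let $f:\{0,1\}^n\to\{0,1\}$ be a function from the pseudorandom family. Take $d_2=n$, and write $f(y)$ for its value on the sign pattern of $y$.

Arithmetize the formula for $f$, using products for AND and $1-x$ for NOT. Replace the $i$-th input by the polynomial
$$\mathbb P\Big(\mathrm{Bin}\big(n^7,\tfrac12+\tfrac{y_i}{2n}\big)>n^7/2\Big).$$
When $n^{-2}\le|y_i|\le n$, this value lies in $[0,1]$ and is within $e^{-n/2}$ of $\mathbf 1[y_i>0]$. Errors add along the formula. The resulting polynomial $\phi$ thus satisfies $|\phi(Y)-f(Y)|\le1/100$ with probability $1-O(1/n)$.

The polynomial $\phi$ has an arithmetic formula of polynomial size. The conversion of formulas to branching programs [21] writes it as $\phi(y)=u^{\mathsf T}M(y)^{-1}v$. Here $u$ and $v$ are coordinate vectors, and $M(y)$ is a unit triangular $s\times s$ matrix with affine entries, whose coefficients have size at most $2^{\mathrm{poly}(n)}$. By padding, $s=\mathrm{poly}(n)$ depends only on $n$.

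Put $k=s+1$ and $d_1=s+2$. Define an affine $d_1\times k$ matrix $A$ by
$$A(y)^{\mathsf T}(x_0,x_1,x')=\big(M(y)x'-\eta(x_0+x_1)v,\ \ u^{\mathsf T}x'-\eta x_1\big).$$
Its range is the hyperplane normal to $(1-\phi(y),\ \phi(y),\ \eta M(y)^{-1}v)$. On the cube $[-n,n]^n$, we have $\|M(y)^{-1}\|_{\rm op}\le2^{\mathrm{poly}(n)}$. Choose $\eta=2^{-\mathrm{poly}(n)}$ so that the last block of this normal has length at most $1/100$ on the cube. The restriction of $A(y)^{\mathsf T}$ to $x_0+x_1=0$ is block triangular. Inverting it shows that the least singular value of $A(y)$ is at least $2^{-\mathrm{poly}(n)}$ on the cube.

Given $Y$, let $w$ be uniform among the $k$ coordinate vectors other than $e_{f(Y)}$. Oracle access to $f$ suffices to simulate these tasks. Conditionally on $Y$, a hyperplane with unit normal $x$ has loss
$$(1-x_{f(Y)}^2)/k\le1/k .$$
Normalize $A$. Let $Z$ be the least squares coefficient vector of $w$ when $Y$ is in the cube, and zero otherwise. For large $n$, this shows that $\mathrm{OPT}\le1/(100k)$ with $\log\Lambda=\mathrm{poly}(n)$.

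Run the supposed algorithm with $\epsilon=1/(100k)$, and let $x(y)$ be a unit vector orthogonal to its output $V(y)$. When the algorithm succeeds, $\mathbb E[1-x(Y)_{f(Y)}^2]\le1/50$. By Markov's inequality, the coordinate of $x(Y)$ of largest magnitude is $f(Y)$ with probability at least $0.96$. Overall, we predict $f$ at a fresh uniform input with probability at least $0.64$ in polynomial time. This contradicts pseudorandomness. $\square$
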